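\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\tE}{\widetilde{\mathbb E}}
\newcommand{\bH}{\mathbb H}
\newcommand{\bS}{\mathbb S}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
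\newcommand{\rp}{\mathrm p}
\newcommand{\rmq}{\mathrm q}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Maximal transposition solutions to operator-valued BSEEs, and robust second order necessary conditions at a saddle point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study second order necessary conditions for stochastic evolution equations with model uncertainty, scalar noise, a convex control region and control dependent diffusion. The pointwise condition of Jing requires a Hilbert--Schmidt embedded subspace preserved by the linearized equation, convexity of the second variation, and singularity for every worst-case measure. We remove the first two requirements and need singularity for one measure only.

For any $C_0$-semigroup, bounded coefficients and self-adjoint data, we construct the correction term of the operator-valued adjoint equation as a closed, densely defined operator at almost every $(t,\omega)$. Its domain is random and is the largest one compatible with the transposition identity. An example shows that transposition and $V$-transposition solutions can both fail to exist. We also show that, for a convex weakly compact set of priors and coefficients continuous in the parameter, every optimal control belongs to a saddle point. The pointwise condition then holds with this single measure in each singular direction for which its terms exist and are suitably integrable: the diffusion perturbation must lie in the domain above, and one diagonal stochastic derivative must exist.
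\end{abstract}

\section{Introduction}

Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, let $\mathbf F=\{\cF_t\}$ be its augmented natural filtration, and fix $T>0$. Let $H,H_1$ be real separable Hilbert spaces, let $A$ generate a $C_0$-semigroup on $H$, and let $U\subset H_1$ be closed and convex. Each parameter $\gamma\in\Gamma$ selects a stochastic evolution equation (SEE)
\begin{equation}\label{state}
dx_\gamma=\big(Ax_\gamma+a_\gamma(t,x_\gamma,u)\big)dt+b_\gamma(t,x_\gamma,u)\,dW(t),\qquad x_\gamma(0)=x_0\in H.
\end{equation}
Its random cost, and the mean cost under a prior $\lambda$ on $\Gamma$, are
\[
C_\gamma(u)=\int_0^Tg_\gamma(t,x_\gamma,u)\,dt+h_\gamma(x_\gamma(T)),\qquad
\cJ(u;\lambda)=\int_\Gamma\E\,C_\gamma(u)\,\lambda(d\gamma).
\]
Fix $p\ge2$ and let $\cU^p$ consist of the $U$-valued processes in $L^p_{\mathbf F}(0,T;H_1)$. Given a set $\Lambda$ of priors, $\bar u\in\cU^p$ is \emph{optimal} if it minimizes $\sup_{\lambda\in\Lambda}\cJ(\cdot;\lambda)$. We write $\Lambda^{\bar u}$ for the set of priors attaining this supremum at $\bar u$. This model of uncertainty comes from Hu and Wang \cite{HW}.

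When the control enters the diffusion, optimality conditions involve a second adjoint pair $(P,Q)$ \cite{Peng}. The maximum principle contains only $P$, but conditions for singular controls also contain the correction term $Q$. In finite dimensions, pointwise conditions of this kind were obtained by Zhang and Zhang \cite{ZZ}, extended in \cite{FZZ}, and carried over to model uncertainty in \cite{J0}.

In infinite dimensions $(P,Q)$ formally solves a backward SEE (BSEE) in $\cL(H)$, a space without a suitable stochastic integral. The approaches of \cite{DM,FHT} and, recently, \cite{HLT} characterize $P$ without constructing $Q$. L\"u and Zhang \cite{LZ14,LZ18,LZ21} introduced three notions that retain $Q$. Transposition solutions have $Q(t,\omega)\in\cL(H)$, and exist for Hilbert--Schmidt data. Relaxed transposition solutions exist in general, but give no operator $Q(t,\omega)$. The $V$-transposition solutions give such an operator when the equation preserves an auxiliary space $V$. Guatteri and Tessitore \cite{GT} obtain $Q$ from spectral assumptions on $A$ instead. Integral second order conditions for SEEs appear in \cite{FZ,LZZ}. The pointwise condition of L\"u, Zhang and Zhang \cite{LZZ} rests on $V$-transposition solutions.

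The closest work is that of Jing \cite{J}, who extends the latter result to \eqref{state}. Put
\[
\bS_\gamma=\partial_{xu}\bH_\gamma+\partial_ua_\gamma^*P_\gamma+\partial_ub_\gamma^*Q_\gamma+\partial_ub_\gamma^*P_\gamma\partial_xb_\gamma,
\]
where $\bH$ is the Hamiltonian. Theorem 6.4 of \cite{J} gives $\lambda^*\in\Lambda^{\bar u}$ such that, for $v\in U$ and $w=v-\bar u$,
\begin{equation}\label{jing}
\int_\Gamma\Big[\ip{\partial_ua_\gamma w}{\bS_\gamma^*w}+\ip{\partial_ub_\gamma w}{(\nabla\bS_\gamma^*)w-\bS_\gamma^*\nabla\bar u}\Big]\lambda^*(d\gamma)\le0\quad\text{a.e.}
\end{equation}
Here $\nabla$ is the Malliavin derivative on the diagonal. Besides standard hypotheses (A1)--(A6), that theorem assumes that $\bar u$ is singular for \emph{every} $\lambda\in\Lambda^{\bar u}$, together with the following.
\begin{itemize}
\item[(A7)] There is a Hilbert space $V$, Hilbert--Schmidt embedded in $H$, on which $A$ generates a $C_0$-semigroup and $\partial_xa_\gamma,\partial_xb_\gamma$ are bounded.
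\item[(A8)] (i) $\bar u$ and $\bS_\gamma^*$ are Malliavin regular, the latter in Hilbert--Schmidt norm. (ii) The second variation of $\cJ(\cdot;\lambda)$ is convex for every $\lambda\in\Lambda^{\bar u}$. (iii) The Malliavin derivative of $\bS_\gamma^*$ is uniformly continuous in $\gamma$.
\end{itemize}
How to weaken (A8) is left open in \cite{J}. Part (ii) is especially restrictive. A quadratic form is convex exactly when it is nonnegative, so (ii) already contains the integral inequality from which \eqref{jing} is derived. Under (ii), therefore, \eqref{jing} cannot discard a candidate control.

We prove \eqref{jing} without (A7), (A8)(ii) and (A8)(iii), and with singularity for one measure only. Our standing hypotheses (H1)--(H3) follow from (A1)--(A6). There are three parts.
\begin{enumerate}
\item \emph{The correction term} (Theorem \ref{thmQ}). For any semigroup, bounded coefficients and self-adjoint data, $Q(t,\omega)$ exists as a closed, densely defined operator. The transposition identity holds for all diffusion inputs in its domain with integrable image, and the domain is maximal. It need not contain any dense deterministic subspace (Example \ref{exV}), so (A7) cannot be removed by a general existence theorem for $V$-transposition solutions.
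\item \emph{The reference measure} (Theorem \ref{thmsaddle}). Some $\lambda^*\in\Lambda^{\bar u}$ makes $\bar u$ a global minimizer of $\cJ(\cdot;\lambda^*)$. No convexity of the cost is assumed.
\item \emph{The optimality conditions} (Theorem \ref{main}). With this measure, the pointwise condition holds in every singular direction $w$ such that $\partial_ub\,w\in D(Q)$ and the single process $\bS^*w$ has a diagonal derivative in $L^{4/3}$. This also weakens (A8)(i), and contains Jing's theorem (Corollary \ref{cor} and Remark \ref{compare}).
\end{enumerate}
The two requirements on $w$ in part 3 give meaning to the terms of the inequality, and we do not remove them. Proposition \ref{bounded} gives a criterion under which the domain is all of $H$. For a single model, Theorem \ref{main} removes the invariant subspace assumption of \cite{LZZ}.

Several ingredients are borrowed. The action of $Q$ on homogeneous solutions is part of the relaxed solution of \cite{LZ14}. What we add is the pointwise operator and the identity on its maximal domain. Randomizing on a short initial interval is the device of Pfeiffer \cite[Lemma 8]{Pf}, which we make uniform over $\Lambda$. The use of the martingale representation kernel to pass to a pointwise condition is due to \cite{ZZ}.

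Section \ref{sec2} fixes the notation. Sections \ref{sec3} and \ref{sec4} treat the correction term and the reference measure. The optimality conditions are stated in Section \ref{sec5} and proved in Sections \ref{sec6} and \ref{sec7}. Section \ref{sec8} contains examples.

\section{Notations and preliminaries}\label{sec2}

\subsection{Notations and assumptions}

We write $\|\xi\|_r=(\E|\xi|^r)^{1/r}$, where $|\cdot|$ is the Hilbert norm or the operator norm, and $\cL_2$ for Hilbert--Schmidt operators. An operator-valued map is called measurable if its value on each fixed vector is measurable. Processes are progressive, and ``a.e.'' refers to time and the sample point jointly. We assume:
\begin{itemize}
\item[\bf(H1)] The maps $a,b,g,h$ are $C^2$ in $(x,u)$, and they and these derivatives are jointly Borel. Uniformly in $(t,\gamma)$, the first derivatives of $a,b$ and all second derivatives are bounded; $a,b$ and the first derivatives of $g,h$ grow at most linearly in $(x,u)$; and $g,h$ grow at most quadratically.
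\item[\bf(H2)] $\Gamma$ is a Polish space, and $a,b,g,h$ are continuous in $\gamma$ for fixed $(t,x,u)$.
\item[\bf(H3)] $U$ is nonempty, closed and convex. $\Lambda$ is a nonempty, convex, weakly compact set of probability measures on $\Gamma$.
\end{itemize}

\subsection{Preliminaries for operator-valued BSEEs}

Here and in Section \ref{sec3}, $\mathbf G=\{\cG_t\}$ is any filtration satisfying the usual conditions for which $W$ is a Brownian motion and $L^2(\cG_T)$ is separable. Consider
\begin{equation}\label{bsee}
dP=-\big[(A+J)^*P+P(A+J)+K^*PK+K^*Q+QK-F\big]dt+Q\,dW,\qquad P(T)=P_T.
\end{equation}

\begin{condition}\label{data}
$J,K$ are bounded $\cL(H)$-valued processes. The $\cG_T$-measurable variable $P_T$ and the process $F$ take self-adjoint values in $\cL(H)$, and $\|P_T\|_2+\int_0^T\|F\|_2\,dt<\infty$.
\end{condition}

Put
\[
L^4_\tau=L^4_{\cG_\tau}(\Omega;H),\qquad \X_\tau=L^2_{\mathbf G}(\tau,T;L^4(\Omega;H)),\qquad \Y_\tau=L^1_{\mathbf G}(\tau,T;L^{4/3}(\Omega;H)).
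\]
The \emph{test process} on $[\tau,T]$ with data $(\xi,f,v)\in L^4_\tau\times\X_\tau\times\X_\tau$ is the mild solution of
\[
d\phi=[(A+J)\phi+f]\,dt+[K\phi+v]\,dW,\qquad\phi(\tau)=\xi .
\]
For $r\ge2$, the Burkholder, Minkowski and Gronwall inequalities give
\begin{equation}\label{est}
\sup_t\|\phi(t)\|_r\le C\Big[\|\xi\|_r+\int_\tau^T\|f\|_r\,dt+\Big(\int_\tau^T\|v\|_r^2\,dt\Big)^{1/2}\Big],
\end{equation}
and $\phi$ is continuous in $L^r$ when the right side is finite. If $f=v=0$, we call $\phi$ \emph{free} and write $\phi^{\tau,\xi}$. For $e\in H$ we have $\|\phi^{s,e}(t)-e^{A(t-s)}e\|_4\le C\sqrt{t-s}\,|e|$, so
\begin{equation}\label{short}
\phi^{s,e}(t)\to e\quad\text{in }L^4\text{ as }s\uparrow t.
\end{equation}
Given an $\cL(H)$-valued process $P$ and test processes $\phi_i$ with data $(\xi_i,f_i,v_i)$, set
\begin{align*}
\rho_\tau(\phi_1,\phi_2)={}&\E\ip{P_T\phi_1(T)}{\phi_2(T)}-\E\ip{P(\tau)\xi_1}{\xi_2}-\E\int_\tau^T\ip{F\phi_1}{\phi_2}\,ds\\
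&-\E\int_\tau^T\big[\ip{P\phi_1}{f_2}+\ip{Pf_1}{\phi_2}+\ip{PK\phi_1}{v_2}+\ip{Pv_1}{K\phi_2+v_2}\big]ds .
\end{align*}
This is the part of the formal It\^o formula that $Q$ has to represent. A \emph{transposition solution} is a pair $(P,Q')$, with $Q'$ a suitably integrable $\cL(H)$-valued process, such that always
\[
\rho_\tau(\phi_1,\phi_2)=\E\int_\tau^T\big[\ip{Q'\phi_1}{v_2}+\ip{v_1}{Q'^*\phi_2}\big]ds .
\]
For a \emph{$V$-transposition solution}, $V\subset H$ is dense and Hilbert--Schmidt embedded, $Q'\in L^2_{\mathbf G}(0,T;\cL_2(H;V^*))$, and only $V$-valued $v_i$ are allowed.

We use the following part of the existence theorem for relaxed transposition solutions; see \cite[Chapter 6]{LZ14} or \cite[Theorem 12.9]{LZ21}. In the notation used there, $Z^{t,\xi}=Q^{(t)}(\xi,0,0)$.

\begin{lemma}\label{relaxed}
Under Condition \ref{data} there are an $\cL(H)$-valued process $P$ and, for each $t$, a bounded linear map $\xi\mapsto Z^{t,\xi}$ from $L^4_t$ to $L^2_{\mathbf G}(t,T;L^{4/3}(\Omega;H))$ with these properties. For $\xi\in L^4_t$, the map $s\mapsto P(s)\xi$ is c\`adl\`ag from $[t,T]$ to $L^{4/3}$, and
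\begin{equation}\label{Pbound}
\|P(s)\xi\|_{4/3}\le C\|\xi\|_4 .
\end{equation}
For every test process $\psi$ on $[t,T]$ with data $(\eta,f,v)$,
\begin{equation}\label{Z}
\rho_t(\phi^{t,\xi},\psi)=\E\int_t^T\ip{Z^{t,\xi}}{v}\,ds .
\end{equation}
\end{lemma}

In particular $\rho_t$ vanishes on pairs of free processes. This determines $P$ and shows that it is self-adjoint, so $\rho_t$ is symmetric. Moreover, for $E\in\cG_t$ and $s\le t$,
\begin{equation}\label{flow}
Z^{t,1_E\xi}=1_EZ^{t,\xi},\qquad Z^{s,\xi}=Z^{t,\phi^{s,\xi}(t)}\qquad\text{a.e. on }(t,T)\times\Omega .
\end{equation}
The first identity follows from $\rho_t(1_E\phi,\psi)=\rho_t(\phi,1_E\psi)$. The second holds because $\rho_s(\phi,\psi)=\rho_t(\phi,\psi)$ when the data of $\psi$ vanish up to time $t$.

\section{Properties for the correction term}\label{sec3}

Given operators $Q(t,\omega)$ in $H$, call $v\in\X_\tau$ \emph{regular} if $v\in D(Q)$ a.e. and $Qv\in\Y_\tau$.

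\begin{theorem}\label{thmQ}
Let $A$ generate a $C_0$-semigroup and let Condition \ref{data} hold. There are closed, densely defined operators $Q(t,\omega)$ in $H$, with $Q^*\subset Q$, such that:
\begin{itemize}
\item[(i)] For each progressive $v$, the set $\{v\in D(Q)\}$ and the process $Qv$ on it are progressive. Free processes are regular, with $Q\phi^{t,\xi}=Z^{t,\xi}$. Regular processes are dense in $\X_\tau$.
\item[(ii)] For all test processes on $[\tau,T]$ with $v_1,v_2$ regular,
\begin{equation}\label{identity}
\rho_\tau(\phi_1,\phi_2)=\E\int_\tau^T\big[\ip{\phi_1}{Qv_2}+\ip{Qv_1}{\phi_2}\big]ds .
\end{equation}
\item[(iii)] Let $v\in\X_0$ and $z\in\Y_0$. Suppose that $\rho_t(\phi^{t,e},\psi)=\E\int_t^T\theta\ip{\phi^{t,e}}{z}\,ds$ whenever $t<T$, $e\in H$, $\theta$ is a bounded real process, and $\psi$ has data $(0,0,\theta v)$ on $[t,T]$. Then $v$ is regular and $Qv=z$.
\end{itemize}
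\end{theorem}

In view of (iii), we call $(P,Q)$ the \emph{maximal transposition solution} of \eqref{bsee}.

The proof needs a quadratic variation lemma. Let $\tau=t_0<t_1<\cdots$ be the partition of $[\tau,T]$ by the multiples of $2^{-n}T$; we call such times dyadic. Put $I_k=(t_k,t_{k+1}]$, $\delta_k=|I_k|$ and $\Delta_kW=W(t_{k+1})-W(t_k)$. For variables $X^k\in L^4_{t_{k+1}}$ depending on $n$, and $v\in\X_\tau$, write
\[
X^k\simeq v\quad\text{if}\quad\lim_{n\to\infty}\sum_k\Big\|X^k-\int_{I_k}v\,dW\Big\|_4^2=0 .
\]
We have $\|\int_{I_k}v\,dW\|_4^2\le C\int_{I_k}\|v\|_4^2\,ds$. Together with strong continuity of the semigroup and dominated convergence, this gives
\begin{equation}\label{conv}
\int_{I_k}e^{A(t_{k+1}-s)}\big(f\,ds+v\,dW\big)\simeq v\qquad(f,v\in\X_\tau).
\end{equation}

\begin{lemma}\label{qv}
If $X_i^k\simeq v_i$ for $i=1,2$, then
\[
\sum_k\E\ip{P(t_{k+1})X_1^k}{X_2^k}\longrightarrow\E\int_\tau^T\ip{Pv_1}{v_2}\,ds .
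\]
\end{lemma}

\begin{proof}
By \eqref{Pbound} and the Cauchy--Schwarz inequality, we may take $X_i^k=\int_{I_k}v_i\,dW$. Both sides are then bilinear forms on $\X_\tau$, bounded uniformly in $n$. By density of step processes it suffices to treat $v_i=\xi_i1_I$, where $I$ is an interval of one of the partitions and $\xi_i$ is bounded and measurable at its left end. Put $\beta(s)=\ip{P(s)\xi_1}{\xi_2}$. For $I_k\subset I$,
\[
\big|\E[\beta(t_{k+1})(\Delta_kW)^2]-\delta_k\E\beta(t_k)\big|\le C\delta_k\|\beta(t_{k+1})-\beta(t_k)\|_{4/3}.
\]
As an $L^{4/3}$-valued function, $\beta$ is bounded and continuous off a countable set. By dominated convergence, the sum of the right sides tends to zero and $\sum_{I_k\subset I}\delta_k\E\beta(t_k)\to\int_I\E\beta\,ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmQ}]
\emph{Step 1: symmetry.} Let $\phi,\psi$ be free on $[t,T]$, with moments of all orders, and let $Z^\phi,Z^\psi$ be the corresponding processes of Lemma \ref{relaxed}. Let $\theta$ be a bounded real process and $N=\int_t^\cdot\theta\,dW$. Apply It\^o's formula to $N\ip{\psi}{\zeta}$ for $\zeta\in D(A^*)$. Since weak and mild solutions coincide, $N\psi$ is the test process with data $(0,\theta K\psi,\theta\psi)$. So \eqref{Z} gives
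\begin{equation}\label{sym}
\begin{aligned}
\E\int_t^T\theta\ip{Z^\phi}{\psi}\,ds={}&\E\Big[N(T)\ip{P_T\phi(T)}{\psi(T)}-\int_t^TN\ip{F\phi}{\psi}\,ds\Big]\\
&-\E\int_t^T\theta\big[\ip{P\phi}{K\psi}+\ip{PK\phi}{\psi}\big]ds .
\end{aligned}
\end{equation}
The right side is symmetric in $\phi,\psi$, and $\theta$ is arbitrary. Hence $\ip{Z^\phi}{\psi}=\ip{\phi}{Z^\psi}$ a.e.

\emph{Step 2: the operator.} Fix an orthonormal basis $(e_j)$ of $H$. Enumerate the pairs $(\phi^{s,e_j},Z^{s,e_j})$, with $s<T$ dyadic, as $(\phi_{(m)},Z_{(m)})$, and extend each by zero before $s$. By \eqref{short}, for each $t>0$ the vectors $\phi_{(m)}(t)$ almost surely span a dense subspace. Thus, off a progressive null set, their span is dense and
\[
\ip{Z_{(m)}}{\phi_{(l)}}=\ip{\phi_{(m)}}{Z_{(l)}}\quad\text{for all }m,l.
\]
At such a point, $\sum c_m\phi_{(m)}=0$ makes $\sum c_mZ_{(m)}$ orthogonal to every $\phi_{(l)}$, hence zero. So $Q_0\phi_{(m)}=Z_{(m)}$ defines a symmetric operator $Q_0(t,\omega)$ on the span. Define
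\[
Q(t,\omega)=Q_0(t,\omega)^*,
\]
and put $Q=0$ on the null set. Then $Q$ is closed and extends the closure $\overline{Q_0}=Q^*$.

Apply the Gram--Schmidt procedure to $(\phi_{(m)})$ pointwise, allowing zero vectors. This gives progressive processes $o_m\in D(Q_0)$, with $Q_0o_m$ progressive, whose nonzero values form an orthonormal basis. We have $v\in D(Q)$ exactly when $\sum_m\ip{Q_0o_m}{v}^2<\infty$, and then $Qv=\sum_m\ip{Q_0o_m}{v}o_m$. This proves the measurability in (i). For $v\in\X_\tau$, the processes $v_l=\sum_{m\le l}\ip{v}{o_m}o_m$ converge to $v$ in $\X_\tau$. Each $v_l$ is the limit, as $M\to\infty$, of the regular processes $v_l1_{\{|Qv_l|\le M\}}$. This proves density.

\emph{Step 3: all free processes.} We claim that, for $t<T$ and $\xi\in L^4_t$,
\begin{equation}\label{graph}
\phi^{t,\xi}\in D(Q^*)\quad\text{and}\quad Q^*\phi^{t,\xi}=Z^{t,\xi}\qquad\text{a.e. on }(t,T)\times\Omega .
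\end{equation}
The $\xi$ satisfying \eqref{graph} form a linear subspace of $L^4_t$. It is closed, by passage to a.e. convergent subsequences and closedness of $Q^*$. By \eqref{flow} it is stable under multiplication by $1_E$ for $E\in\cG_t$, and it contains $\phi^{s,e_j}(t)$ for dyadic $s\le t$. By \eqref{short} it contains every $e_j$. It therefore contains all simple variables, and so equals $L^4_t$. This completes (i). It also shows that $Q$ does not depend on the basis, up to a null set.

\emph{Step 4: the identity.} Write $\phi_i=\sum_{k\ge-1}\phi_i^k$, where $\phi_i^{-1}=\phi^{\tau,\xi_i}$ and, for $k\ge0$, $\phi_i^k$ has data $(0,f_i1_{I_k},v_i1_{I_k})$. By \eqref{est},
\[
r_n:=\max_{i}\max_{k\ge0}\sup_t\|\phi_i^k(t)\|_4\longrightarrow0 .
\]
Let $j<k$. Then $\phi_1^j$ is free after $t_k$, and the data of $\phi_2^k$ vanish up to $t_k$. By \eqref{Z} and \eqref{graph},
\[
\rho_\tau(\phi_1^j,\phi_2^k)=\rho_{t_k}(\phi_1^j,\phi_2^k)=\E\int_{I_k}\ip{Q^*\phi_1^j}{v_2}\,ds=\E\int_{I_k}\ip{\phi_1^j}{Qv_2}\,ds .
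\]
On $I_k$ we have $\sum_{j<k}\phi_1^j=\phi_1-\phi_1^k$. Since $Qv_2\in\Y_\tau$,
\[
\sum_{j<k}\rho_\tau(\phi_1^j,\phi_2^k)=\E\int_\tau^T\ip{\phi_1}{Qv_2}\,ds+O(r_n).
\]
By symmetry, the sum over $j>k$ tends to $\E\int_\tau^T\ip{Qv_1}{\phi_2}\,ds$.

It remains to show that the diagonal sum tends to zero. The term $k=-1$ vanishes. For $k\ge0$ both processes are free after $t_{k+1}$, so $\rho_{t_{k+1}}(\phi_1^k,\phi_2^k)=0$. Subtracting this from $\rho_\tau(\phi_1^k,\phi_2^k)$ gives
\[
\sum_{k\ge0}\rho_\tau(\phi_1^k,\phi_2^k)=\sum_{k\ge0}\E\ip{P(t_{k+1})\phi_1^k(t_{k+1})}{\phi_2^k(t_{k+1})}-\E\int_\tau^T\ip{Pv_1}{v_2}\,ds+O(r_n).
\]
Indeed, every other integral over $I_k$ contains a factor $\phi_i^k$ and is estimated by \eqref{Pbound} or Condition \ref{data}. In the mild formula for $\phi_i^k(t_{k+1})$, the terms containing $J\phi_i^k$ and $K\phi_i^k$ have $L^4$ norm at most $Cr_n\sqrt{\delta_k}$. Hence $\phi_i^k(t_{k+1})\simeq v_i$ by \eqref{conv}. Lemma \ref{qv} now shows that the diagonal sum tends to zero, which proves (ii).

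\emph{Step 5: maximality.} Under the hypothesis of (iii), \eqref{Z} gives $\ip{Z_{(m)}}{v}=\ip{\phi_{(m)}}{z}$ a.e. for every $m$. This says that $v\in D(Q_0^*)$ and $Q_0^*v=z$.
\end{proof}

\begin{remark}\label{compare}
Suppose that a $V$-transposition solution $(P,Q')$ exists. Apply (iii) to the constants in a countable dense subset of $V$, and use that $Q$ is closed. It follows that, a.e., $V\subset D(Q)$ and $Q=Q'^*$ on $V$. For a transposition solution the same holds with $V=H$.

Under (A7) we may take $e_j\in V$, and then the $\phi_{(m)}$ stay in $V$. Hence $\ip{Z_{(m)}}{v}=\ip{\phi_{(m)}}{Q'v}_{V,V^*}$ for all $v\in H$. So $Q'v\in H$ also implies $v\in D(Q)$ and $Qv=Q'v$.

In \cite{J}, $\bS^*$ is assumed to be $H$-valued. Its term $(\partial_ub^*Q')^*$ may be read as $Q'^*\partial_ub$, with $\partial_ub$ taking values in $V$, or as an $H$-valued $Q'\partial_ub$. In both cases $\partial_ub$ maps into $D(Q)$ and this term equals $Q\partial_ub$.
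\end{remark}

The next criterion for $D(Q)=H$ involves neither compactness nor an auxiliary space.

\begin{proposition}\label{bounded}
Under Condition \ref{data}, suppose that for the dyadic partitions of $[0,T]$ there are $\cG_{t_k}$-measurable $\cL(H)$-valued variables $P_k^n$ with
\[
\mu:=\liminf_{n\to\infty}\sum_k\|P(t_{k+1})-P_k^n\|_2^2<\infty .
\]
Then $Q$ is a.e. bounded and self-adjoint, and $\E\int_0^T|Q|^2dt\le C\mu$. In particular, every $v\in\X_\tau$ is regular.
\end{proposition}

\begin{proof}
On $I_k$ put $M_n=\delta_k^{-1/2}\,\E[\,|P(t_{k+1})-P_k^n|^2\mid\cG_{t_k}]^{1/2}$. Along a subsequence, $M_n$ converges weakly in $L^2_{\mathbf G}(0,T)$ to some $M$ with $\E\int_0^TM^2dt\le\mu$.

Let $\phi,\psi$ be finite rational combinations of processes $\phi_{(m)}$ started no later than a dyadic time $t$. Let $\theta$ be a bounded dyadic step process on $[t,T]$, equal to $\theta_k$ on $I_k$ for large $n$. Use \eqref{sym} with $\theta_k1_{I_k}$. Since $N\psi$ is then free after $t_{k+1}$, the first expectation on its right side equals
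\[
\E\big[\theta_k\Delta_kW\ip{P(t_{k+1})\phi(t_{k+1})}{\psi(t_{k+1})}\big]+O\Big(\sqrt{\delta_k}\int_{I_k}\|F\|_2\,ds\Big).
\]
Put $\hat\phi_k=e^{A\delta_k}\phi(t_k)$ and $\hat\psi_k=e^{A\delta_k}\psi(t_k)$. At time $t_{k+1}$, write
\[
\ip{P\phi}{\psi}=\ip{P(\phi-\hat\phi_k)}{\psi}+\ip{P\hat\phi_k}{\psi-\hat\psi_k}+\ip{P\hat\phi_k}{\hat\psi_k}.
\]
By \eqref{conv}, $\phi(t_{k+1})-\hat\phi_k\simeq K\phi$, and likewise for $\psi$. By continuity in $L^8$, $\theta_k\Delta_kW\psi(t_{k+1})\simeq\theta\psi$ and $\theta_k\Delta_kW\hat\phi_k\simeq\theta\phi$. After summation, Lemma \ref{qv} shows that the first two terms cancel the last line of \eqref{sym} in the limit. Therefore
\[
\E\int_t^T\theta\ip{Q_0\phi}{\psi}\,ds=\lim_n\sum_k\E\big[\theta_k\Delta_kW\ip{P(t_{k+1})\hat\phi_k}{\hat\psi_k}\big].
\]
We may subtract $P_k^n$ from $P(t_{k+1})$, because $\Delta_kW$ is centered and independent of $\cG_{t_k}$. The step process $|\hat\phi_k||\hat\psi_k|$ converges to $|\phi||\psi|$ in $L^2_{\mathbf G}(t,T)$. So the conditional Cauchy--Schwarz inequality bounds the absolute value of the limit by $\E\int_t^T|\theta|M|\phi||\psi|\,ds$. As $\theta$ is arbitrary, $|\ip{Q_0\phi}{\psi}|\le M|\phi||\psi|$ a.e., simultaneously for the countably many pairs. Thus $|Q_0|\le M$, and the assertions follow.
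\end{proof}

\section{Existence of a saddle point reference measure}\label{sec4}

Assume (H1)--(H3). The standard $L^2$ estimates for \eqref{state} give $\sup_\gamma\E|C_\gamma(u)|<\infty$ and
\begin{equation}\label{lip}
\sup_\gamma\E|C_\gamma(u)-C_\gamma(u')|\le C\big(1+|u|_{L^2}+|u'|_{L^2}\big)|u-u'|_{L^2},
\end{equation}
with norms in $L^2_{\mathbf F}(0,T;H_1)$. For fixed $u$ they also give
\[
\sup_t\E|x_{\gamma'}-x_\gamma|^2\le C\,\E\int_0^T\big(|a_{\gamma'}-a_\gamma|^2+|b_{\gamma'}-b_\gamma|^2\big)(t,x_\gamma,u)\,dt .
\]
This tends to zero as $\gamma'\to\gamma$, by dominated convergence. The growth bounds on $g,h$ and their first derivatives, with (H2), then show that $\gamma\mapsto C_\gamma(u)$ is continuous into $L^1(\Omega)$. In particular $\cJ(u;\cdot)$ is affine and weakly continuous.

\begin{lemma}\label{mix}
Let $u_1,\dots,u_n\in\cU^p$, and let $\alpha_i\ge0$ with $\sum_i\alpha_i=1$. There are $u^\delta\in\cU^p$ such that
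\[
\lim_{\delta\downarrow0}\sup_{\lambda\in\Lambda}\Big|\cJ(u^\delta;\lambda)-\sum_i\alpha_i\cJ(u_i;\lambda)\Big|=0 .
\]
\end{lemma}

\begin{proof}
Partition $\Omega$ into events $E_i\in\sigma(W(\delta))$ of probabilities $\alpha_i$. Let $u_i^\delta$ equal $u_1$ on $[0,\delta]$ and $u_i$ afterwards. Then $u^\delta=\sum_i1_{E_i}u_i^\delta$ belongs to $\cU^p$. Uniqueness for \eqref{state} gives $C_\gamma(u^\delta)=\sum_i1_{E_i}C_\gamma(u_i^\delta)$. By \eqref{lip}, replacing $u_i^\delta$ by $u_i$ changes the expectation by $o(1)$, uniformly in $\gamma$. Next,
\[
\big|\E[1_{E_i}C_\gamma(u_i)]-\alpha_i\E C_\gamma(u_i)\big|\le r_{i,\delta}(\gamma):=\E\big|\E[C_\gamma(u_i)\mid\cF_\delta]-\E C_\gamma(u_i)\big| .
\]
The functions $r_{i,\delta}$ are bounded and continuous. By Jensen's inequality they decrease as $\delta\downarrow0$. Their limit is zero, by backward martingale convergence and Blumenthal's zero-one law. Hence the continuous functions $\lambda\mapsto\int r_{i,\delta}\,d\lambda$ decrease to zero on the compact set $\Lambda$. By Dini's theorem the convergence is uniform.
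\end{proof}

\begin{theorem}\label{thmsaddle}
Assume (H1)--(H3) and let $\bar u$ be optimal. There is $\lambda^*\in\Lambda^{\bar u}$ such that
\begin{equation}\label{saddle}
\cJ(\bar u;\lambda)\le\cJ(\bar u;\lambda^*)\le\cJ(u;\lambda^*)\qquad\text{for all }u\in\cU^p,\ \lambda\in\Lambda .
\end{equation}
\end{theorem}

\begin{proof}
We use the classical minimax argument, as in \cite{Fan}. Let $m$ be the optimal value, and put $\Lambda_u=\{\lambda\in\Lambda:\cJ(u;\lambda)\ge m\}$. These sets are compact.

Suppose that $\Lambda_{u_1}\cap\dots\cap\Lambda_{u_n}=\emptyset$. Then the compact convex set $\{(\cJ(u_i;\lambda))_{i\le n}:\lambda\in\Lambda\}$ misses $[m,\infty)^n$. Strict separation gives $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and $\max_\lambda\sum_i\alpha_i\cJ(u_i;\lambda)<m$. By Lemma \ref{mix}, $\sup_\lambda\cJ(u^\delta;\lambda)<m$ for small $\delta$, a contradiction.

Hence some $\lambda^*$ lies in every $\Lambda_u$. Since $\cJ(\bar u;\lambda)\le m$ for all $\lambda$, we get $\cJ(\bar u;\lambda^*)=m$ and \eqref{saddle}.
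\end{proof}

\section{Applications to robust optimality conditions}\label{sec5}

Fix an optimal $\bar u$, with states $\bar x_\gamma$, and any $\lambda^*$ satisfying \eqref{saddle}. We treat $\gamma$ as part of the sample point. On $\Gamma\times\Omega$ put $\widetilde{\mathbb P}=\lambda^*\otimes\mathbb P$, with expectation $\tE$, and let $\cG_t$ be the augmentation of $\mathcal B(\Gamma)\otimes\cF_t$. This filtration satisfies the assumptions of Section \ref{sec2}. Its martingales are stochastic integrals against $W$ plus a $\cG_0$-measurable initial value. Controls remain $\mathbf F$-progressive, and we usually omit the index $\gamma$.

Let $\bH=\ip{\rp}{a}+\ip{\rmq}{b}-g$, and evaluate derivatives at $(t,\bar x,\bar u,\rp,\rmq)$. Here $(\rp,\rmq)$ is the square integrable transposition solution \cite{LZ14} of
\[
d\rp=-(A^*\rp+\partial_x\bH)\,dt+\rmq\,dW,\qquad\rp(T)=-\partial_xh(\bar x(T)).
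\]
In particular, if $d\varphi=(A\varphi+f)dt+v\,dW$ and $\varphi(0)=0$, with $f,v\in L^2_{\mathbf G}(0,T;H)$, then
\begin{equation}\label{dual}
\tE\ip{\rp(T)}{\varphi(T)}=\tE\int_0^T\big[\ip{\rp}{f}+\ip{\rmq}{v}-\ip{\partial_x\bH}{\varphi}\big]dt .
\end{equation}
Let $(P,Q)$ be the maximal transposition solution for
\[
J=\partial_xa,\qquad K=\partial_xb,\qquad F=-\partial_{xx}\bH,\qquad P_T=-\partial_{xx}h(\bar x(T)).
\]
Condition \ref{data} holds because $|F|\le C(1+|\rp|+|\rmq|)$. Put $R=\partial_{uu}\bH+\partial_ub^*P\,\partial_ub$.

The state, the adjoint processes and the pairs $(\phi_{(m)},Z_{(m)})$ are determined by countably many test identities, together with right continuity in time. These identities remain valid with an indicator of a Borel subset of $\Gamma$ inserted. By Fubini's theorem, their sections at $\lambda^*$-almost every $\gamma$ are the corresponding objects of the model $\gamma$. The same is then true of $Q$.

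\begin{definition}
A \emph{direction} is a process $w\in L^4_{\mathbf F}(0,T;H_1)$ with $\bar u+w\in\cU^p$. We write $y^w$ for the test process on $[0,T]$ with data $(0,\partial_ua\,w,\partial_ub\,w)$. The direction is \emph{regular} if $\partial_ub\,w$ is regular. In that case we put
\[
\bS^*w=(\partial_{xu}\bH)^*w+P\,\partial_ua\,w+K^*P\,\partial_ub\,w+Q\,\partial_ub\,w\ \in\Y_0 .
\]
The direction is \emph{singular for $\lambda^*$} if, for a.e. $(t,\omega)$,
\[
\int_\Gamma\ip{\partial_u\bH_\gamma}{w}\,\lambda^*(d\gamma)=\int_\Gamma\ip{R_\gamma w}{w}\,\lambda^*(d\gamma)=0 .
\]
\end{definition}

\begin{definition}\label{defnabla}
Let $\sigma\in L^{4/3}_{\mathbf G}(0,T;H)$, and write $\sigma(t)=\tE[\sigma(t)\mid\cG_0]+\int_0^t\kappa(t,s)\,dW(s)$ with $\kappa$ jointly measurable. A process $\nabla\sigma\in L^{4/3}_{\mathbf G}(0,T;H)$ is the \emph{diagonal derivative} of $\sigma$ if
\begin{equation}\label{nabla}
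\lim_{\epsilon\downarrow0}\frac1\epsilon\iint_{0<s<t<T,\ t-s<\epsilon}\tE|\kappa(t,s)-\nabla\sigma(s)|^{4/3}\,ds\,dt=0 .
\end{equation}
\end{definition}

This does not require Malliavin differentiability. For instance, if $d\sigma=\alpha\,dt+\beta\,dW$ with square integrable data, then $\nabla\sigma=\beta$. Indeed $\kappa(t,s)-\beta(s)=\int_s^t\kappa_\alpha(r,s)\,dr$, where $\kappa_\alpha$ is the square integrable kernel of $\alpha$.

\begin{theorem}\label{main}
Assume (H1)--(H3) and let $\bar u\in\cU^p$ be optimal. Let $\lambda^*\in\Lambda^{\bar u}$ be any measure satisfying \eqref{saddle}; one exists by Theorem \ref{thmsaddle}.
\begin{itemize}
\item[(a)] Every direction satisfies $\tE\int_0^T\ip{\partial_u\bH}{w}\,dt\le0$. If equality holds and $w$ is regular, then
\begin{equation}\label{integral}
\int_\Gamma\E\int_0^T\big[\ip{R_\gamma w}{w}+2\ip{y^w_\gamma}{\bS_\gamma^*w}\big]dt\,\lambda^*(d\gamma)\le0 .
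\end{equation}
\item[(b)] Let $w$ be a regular direction that is singular for $\lambda^*$. If $\bS^*w$ belongs to $L^{4/3}_{\mathbf G}(0,T;H)$ and has a diagonal derivative, then for a.e. $(t,\omega)$,
\begin{equation}\label{pointwise}
\int_\Gamma\Big[\ip{\partial_ua_\gamma w}{\bS_\gamma^*w}+\ip{\partial_ub_\gamma w}{\nabla(\bS_\gamma^*w)}\Big]\lambda^*(d\gamma)\le0 .
\end{equation}
\end{itemize}
\end{theorem}

To recover the form \eqref{jing}, let $\cD$ be the Malliavin derivative. Let $\mathbb L^{1,2}_{2,\mathbf F}$ consist of the adapted $\varphi\in L^2(0,T;\mathbb D^{1,2})$ for which some square integrable adapted process $\nabla\varphi$ satisfies
\[
\lim_{\epsilon\downarrow0}\int_0^T\sup_{s<t<(s+\epsilon)\wedge T}\E|\cD_s\varphi(t)-\nabla\varphi(s)|^2\,ds=0 .
\]
Assumption (A8)(i) of \cite{J} says that $\bar u\in\mathbb L^{1,2}_{2,\mathbf F}(H_1)$ and $\bS_\gamma^*\in\mathbb L^{1,2}_{2,\mathbf F}(\cL_2(H_1;H))$. It also requires that, uniformly in $\gamma$, $\bS_\gamma^*$ is bounded in $L^\infty([0,T]\times\Omega;\cL_2)$ and $\cD_\cdot\bS_\gamma^*$ is bounded in $L^2(0,T;L^\infty([0,T]\times\Omega;\cL_2))$.

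\begin{corollary}\label{cor}
In the setting of Theorem \ref{main}, let $\bar u\in\cU^4$. Suppose that $\partial_ub$ maps $H_1$ into $D(Q)$ a.e., so that $\bS^*$ is defined on $H_1$, and that (A8)(i) holds. Then \eqref{jing} holds for every $v\in U$ such that $v-\bar u$ is singular for $\lambda^*$.
\end{corollary}

By Remark \ref{compare}, the hypotheses of \cite[Theorem 6.4]{J} imply those of the corollary for all $v\in U$, with the same $\bS$.

\section{Proof of the integral type condition}\label{sec6}

\begin{proof}[Proof of Theorem \ref{main}(a)]
For $0<\varepsilon\le1$ let $u^\varepsilon=\bar u+\varepsilon w\in\cU^p$, with state $x^\varepsilon$. Put $\delta x=x^\varepsilon-\bar x$ and $y=y^w$. The process $\delta x/\varepsilon$ solves the equation of $y$, with the first derivatives of $a,b$ replaced by their averages over the segment from $(\bar x,\bar u)$ to $(x^\varepsilon,u^\varepsilon)$. These averages are bounded, so \eqref{est} gives $\sup_t\|\delta x\|_4\le C\varepsilon$. They therefore converge in measure to the derivatives at $(\bar x,\bar u)$. A second use of \eqref{est}, with dominated convergence, gives
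\begin{equation}\label{lin}
\sup_t\|\delta x(t)/\varepsilon-y(t)\|_4\longrightarrow0 .
\end{equation}

Apply \eqref{dual} to $\varphi=\delta x$, keeping $(\rp,\rmq)$ fixed in $\bH$. This gives the exact formula
\begin{align*}
\cJ(u^\varepsilon;\lambda^*)-\cJ(\bar u;\lambda^*)={}&-\tE\int_0^T\big[\bH(x^\varepsilon,u^\varepsilon)-\bH(\bar x,\bar u)-\ip{\partial_x\bH}{\delta x}\big]dt\\
&+\tE\big[h(x^\varepsilon(T))-h(\bar x(T))-\ip{\partial_xh}{\delta x(T)}\big].
\end{align*}
Expand both brackets by Taylor's formula with integral remainder. The Hessian of $h$ is bounded. The Hessian of $\bH$ in $(x,u)$ is continuous and bounded by $C(1+|\rp|+|\rmq|)\in L^2_{\mathbf G}(0,T)$. By \eqref{lin} and H\"older's inequality, we may replace $\delta x/\varepsilon$ by $y$ in the quadratic terms. Dominated convergence then yields
\[
\cJ(u^\varepsilon;\lambda^*)-\cJ(\bar u;\lambda^*)=-\varepsilon\,\tE\int_0^T\ip{\partial_u\bH}{w}\,dt-\frac{\varepsilon^2}2\mathcal I(w)+o(\varepsilon^2),
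\]
where
\[
\mathcal I(w)=\tE\ip{P_Ty(T)}{y(T)}+\tE\int_0^T\big[-\ip{Fy}{y}+2\ip{\partial_{xu}\bH\,y}{w}+\ip{\partial_{uu}\bH\,w}{w}\big]dt .
\]
The left side of the expansion is nonnegative by \eqref{saddle}. This proves the first order inequality, and $\mathcal I(w)\le0$ in the case of equality.

If $w$ is regular, take $\phi_1=\phi_2=y$ in \eqref{identity}. With $f=\partial_ua\,w$ and $v=\partial_ub\,w$, we get
\[
\tE\ip{P_Ty(T)}{y(T)}-\tE\int_0^T\ip{Fy}{y}\,dt=\tE\int_0^T\big[\ip{Pv}{v}+2\ip{y}{Pf+K^*Pv+Qv}\big]dt .
\]
So $\mathcal I(w)$ equals the left side of \eqref{integral}.
\end{proof}

\section{Proof of the pointwise conditions}\label{sec7}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Put $f=\partial_ua\,w$, $v=\partial_ub\,w$ and $\sigma=\bS^*w$, and let $\kappa$ be the kernel of $\sigma$. Note that $f,v\in L^4_{\mathbf G}(0,T;H)$. Let $y_\tau$ be the test process on $[\tau,T]$ with data $(0,f,v)$. Let $\eta$ be the indicator of an $\mathbf F$-progressive set.

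For $0<\tau<T-\epsilon$, the process $\eta(\tau)1_{(\tau,\tau+\epsilon]}w$ is again a regular direction, singular for $\lambda^*$. Its linearized state is $\eta(\tau)y_\tau$ on $[\tau,\tau+\epsilon]$. So \eqref{integral} gives
\begin{equation}\label{needle}
\int_\tau^{\tau+\epsilon}\tE\big[\eta(\tau)\ip{y_\tau(t)}{\sigma(t)}\big]dt\le0 .
\end{equation}
Insert the mild formula for $y_\tau(t)$ and the representation of $\sigma(t)$. The It\^o isometry extends to the pairing of $L^4$ with $L^{4/3}$ by Burkholder's inequality. Let $\mu_\epsilon$ be the measure $2\epsilon^{-2}d\tau\,ds\,dt$ on $\{0<\tau<s<t<\tau+\epsilon<T\}$. Integrating \eqref{needle} in $\tau$, we obtain
\begin{equation}\label{triple}
\int\tE\Big[\eta(\tau)\Big(\ip{e^{A(t-s)}(Jy_\tau+f)(s)}{\sigma(t)}+\ip{e^{A(t-s)}(Ky_\tau+v)(s)}{\kappa(t,s)}\Big)\Big]d\mu_\epsilon\le0 .
\end{equation}

The $\tau$-marginal of $\mu_\epsilon$ is Lebesgue measure on $(0,T-\epsilon)$. Each two-dimensional marginal has density at most $2/\epsilon$ and is carried by a strip of width $\epsilon$ along the diagonal. Let $\varphi\in L^r_{\mathbf G}(0,T;H)$ with $1\le r<\infty$. Then
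\[
\varphi(s)-\varphi(\tau),\qquad\varphi(t)-\varphi(\tau),\qquad(e^{A(t-s)}-I)\varphi(\tau)
\]
all have norms tending to zero in $L^r(\mu_\epsilon\otimes\widetilde{\mathbb P})$. For the first two this is continuity of translations. For the third it follows from strong continuity and dominated convergence. Also $\sup_{\tau\le s\le\tau+\epsilon}\|y_\tau(s)\|_4\to0$ uniformly in $\tau$, by \eqref{est}.

Consequently, the first entries of the two inner products in \eqref{triple} differ from $f(\tau)$ and $v(\tau)$ by $o(1)$ in $L^4(\mu_\epsilon\otimes\widetilde{\mathbb P})$. Using also \eqref{nabla}, the second entries differ from $\sigma(\tau)$ and $\nabla\sigma(\tau)$ by $o(1)$ in $L^{4/3}(\mu_\epsilon\otimes\widetilde{\mathbb P})$. Letting $\epsilon\downarrow0$, H\"older's inequality gives
\[
\E\int_0^T\eta(\tau)\int_\Gamma\big[\ip{f}{\sigma}+\ip{v}{\nabla\sigma}\big](\tau)\,\lambda^*(d\gamma)\,d\tau\le0 .
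\]
The inner integral has an $\mathbf F$-progressive version. Taking for $\eta$ the indicator of the set where it is positive proves \eqref{pointwise}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $w=v-\bar u$. Since $\bS^*$ is bounded, $\sigma=\bS^*w\in L^4_{\mathbf G}(0,T;H)$. The three terms of $\sigma$ not containing $Q$ lie in $\Y_0$, so $w$ is regular. We show that
\[
\beta:=(\nabla\bS^*)w-\bS^*\nabla\bar u\in L^{4/3}_{\mathbf G}(0,T;H)
\]
is the diagonal derivative of $\sigma$. By the Clark--Ocone formula, $\kappa(t,s)=\tE[\cD_s\sigma(t)\mid\cG_s]$. By the product rule,
\begin{align*}
\cD_s\sigma(t)-\beta(s)={}&\big(\cD_s\bS^*(t)-\nabla\bS^*(s)\big)w(t)+\nabla\bS^*(s)\big(w(t)-w(s)\big)\\
&-\bS^*(t)\big(\cD_s\bar u(t)-\nabla\bar u(s)\big)-\big(\bS^*(t)-\bS^*(s)\big)\nabla\bar u(s).
\end{align*}
Take norms with respect to $\epsilon^{-1}ds\,dt\otimes\widetilde{\mathbb P}$ on the strip in \eqref{nabla}. In the first and third terms, the difference tends to zero in $L^2$, by (A8)(i) and dominated convergence in $\gamma$, and the other factor is bounded in $L^4$. In the second and fourth terms, the difference tends to zero in $L^4$ by continuity of translations, and the other factor is bounded in $L^2$. So the sum tends to zero in $L^{4/3}$. Conditioning on $\cG_s$ gives \eqref{nabla}, and \eqref{pointwise} becomes \eqref{jing}.
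\end{proof}

\section{Examples}\label{sec8}

\begin{example}[A candidate excluded by the common measure]
Let $U=H_1=H$ be infinite-dimensional and let $A$ be skew-adjoint. Let $\Gamma$ be the unit circle of a plane $H_0\subset H$, and let $\Lambda$ contain all probability measures on $\Gamma$. Put $M_\gamma=\gamma\otimes\gamma-\frac23I$ on $H_0$ and $M_\gamma=I$ on $H_0^\perp$, and let $N_\gamma(t)=e^{A^*(T-t)}M_\gamma e^{A(T-t)}$. Consider
\[
dx=(Ax+u)\,dt+u\,dW,\quad x_0=0,\qquad g_\gamma=-\tfrac12\ip{N_\gamma(t)u}{u},\qquad h_\gamma=\ip{\gamma}{x}+\tfrac12\ip{M_\gamma x}{x}.
\]
A deterministic control has mean cost $h_\gamma(m)$ in the model $\gamma$, where $m=\int_0^Te^{A(T-t)}u\,dt$. This is nonnegative when $\gamma$ points along the projection of $m$ on $H_0$. So no deterministic control improves on $\bar u=0$.

Suppose that $\bar u=0$ is optimal. Here $\partial_u\bH_\gamma=\rp_\gamma=-e^{A^*(T-t)}\gamma$, $P_\gamma=-N_\gamma$ and $R=0$. Proposition \ref{bounded} gives $Q=0$, so $\bS_\gamma^*=-N_\gamma$. Theorem \ref{main}(a) forces $\int\gamma\,\lambda^*(d\gamma)=0$, and hence every direction is singular for $\lambda^*$. For constant $w$ we have $\nabla(\bS^*w)=0$, so \eqref{pointwise} gives $\int M_\gamma\,\lambda^*(d\gamma)\ge0$. This is impossible, because every $M_\gamma$ has trace $-\frac13$ on $H_0$. Thus $\bar u=0$ is not optimal.

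The theorem of \cite{J} does not apply here. The control is not singular for the Dirac masses in $\Lambda^{\bar u}=\Lambda$, (A8)(ii) fails, and $\bS^*$ is not Hilbert--Schmidt.
\end{example}

\begin{example}[Problems in which every direction is regular]
Assume (H1)--(H3), and let $\bar u$ be deterministic. Suppose that $a_\gamma(t,\cdot,\bar u(t))$ and $b_\gamma(t,\cdot,\bar u(t))$ are affine, and that $\partial_{xx}g,\partial_{xx}h$ are uniformly Lipschitz in $x$. Let $X^{t,x}$ be the state started from $x$ at time $t$. Since $J,K$ do not depend on $\omega$, the Markov property and \eqref{Z} give $P_\gamma(t)=\Pi_\gamma(t,\bar x_\gamma(t))$, where
\[
\ip{\Pi_\gamma(t,x)e}{e}=-\E\Big[\ip{\partial_{xx}h_\gamma(X^{t,x})\phi^{t,e}}{\phi^{t,e}}(T)+\int_t^T\ip{\partial_{xx}g_\gamma(s,X^{t,x},\bar u)\phi^{t,e}}{\phi^{t,e}}\,ds\Big].
\]
As $\|X^{t,x}(s)-X^{t,x'}(s)\|_2\le C|x-x'|$, the map $\Pi_\gamma(t,\cdot)$ is uniformly Lipschitz in operator norm. With $P_k^n=\Pi(t_{k+1},e^{A\delta_k}\bar x(t_k))$,
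\[
\sum_k\|P(t_{k+1})-P_k^n\|_2^2\le C\,\tE\int_0^T\big(|a|^2+|b|^2\big)dt<\infty .
\]
By Proposition \ref{bounded}, every direction is regular. The semigroup and the bounded operators $J,K,\partial_ub$ are otherwise arbitrary. This covers, for instance, Schr\"odinger equations whose potentials and noise coefficients are only bounded and measurable.
\end{example}

\begin{example}[Nonexistence of $V$-transposition solutions]\label{exV}
The construction uses the unboundedness of the triangular truncation of the Hilbert matrix. The same mechanism underlies the known counterexamples for matrix paraproducts \cite{NPTV,Mei}.

Take $\mathbf G=\mathbf F$, $T=1$, $A=J=F=0$ and $n_\ell=2^{8^\ell}$. Let $H=\mathbb Re\oplus H'$, where $|e|=1$ and $H'$ has the orthonormal basis $\{e_{\ell,i},e'_{\ell,i}:\ell\ge1,\ 1\le i\le n_\ell\}$. Let $\Delta_{\ell,i}$ be the increment of $W$ over $I_{\ell,i}=((i-1)/n_\ell,i/n_\ell]$, and let $\eta_{\ell,i}=\tanh(\sqrt{n_\ell}\,\Delta_{\ell,i})$. Define
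\begin{gather*}
k(t)=\sum_{\ell,i}2^{-\ell}1_{I_{\ell,i}}(t)\,e_{\ell,i},\qquad K(t)x=\ip{x}{e}k(t),\\
P_T=\sum_\ell G_\ell,\qquad G_\ell=2^{-\ell}\sum_{i\ne j}\frac{\eta_{\ell,i}\eta_{\ell,j}}{j-i}\big(e_{\ell,j}\otimes e'_{\ell,i}+e'_{\ell,i}\otimes e_{\ell,j}\big).
\end{gather*}
Hilbert's inequality gives $|G_\ell|\le2^{-\ell}\pi$, so Condition \ref{data} holds. We claim that
\begin{equation}\label{claim}
\text{for each }\xi\in H\setminus H',\qquad\xi\notin D(Q(t,\omega))\quad\text{a.e.}
\end{equation}
Every dense subspace contains such a $\xi$. So, by Remark \ref{compare}, \emph{this equation has no transposition solution and no $V$-transposition solution for any $V$.}

Constants in $H'$ are free processes, so each lies in $D(Q)$ a.e. It therefore suffices to prove \eqref{claim} for $\xi=e$. Let $\theta$ be bounded and supported in $I_{\ell,i}$, and put $N=\int_0^\cdot\theta\,dW$. The test process with data $(0,0,\theta e)$ is $\psi=Ne+\int_0^\cdot Nk\,dW$. The process $N$ vanishes before $I_{\ell,i}$ and is constant after it. Hence \eqref{Z} and independence give
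\[
\E\int_0^1\theta\ip{Z^{0,e'_{\ell,i}}}{e}\,dt=\E\ip{P_Te'_{\ell,i}}{\psi(1)}=4^{-\ell}\,\E[\eta_{\ell,i}N(1)]\sum_{j>i}\frac{\E[\eta_{\ell,j}\Delta_{\ell,j}]}{j-i}.
\]
We have $\E[\eta_{\ell,j}\Delta_{\ell,j}]=c/\sqrt{n_\ell}$ with $c=\E[W(1)\tanh W(1)]>0$. By the Clark--Ocone formula, $\E[\eta_{\ell,i}N(1)]=\sqrt{n_\ell}\,\E\int_0^1\theta m_\ell\,dt$, where $m_\ell(t)=\E[1-\eta_{\ell,i}^2\mid\cF_t]$ on $I_{\ell,i}$. Thus, a.e. on $I_{\ell,i}\times\Omega$,
\[
\ip{Z^{0,e'_{\ell,i}}(t)}{e}=c\,4^{-\ell}m_\ell(t)\sum_{j=1}^{n_\ell-i}\frac1j\ \ge\ c\,4^{-\ell}m_\ell(t)\log\big(n_\ell(1-t)\big).
\]
The process $m_\ell$ is strictly positive. By Brownian scaling, its law under $dt\otimes\mathbb P$ does not depend on $\ell$. So the right side tends to infinity in measure as $\ell\to\infty$. On the set $\{e\in D(Q)\}$, however, \eqref{graph} shows that the left side equals $\ip{e'_{\ell,i}}{Qe}\le|Qe|$. This set is therefore null, which proves \eqref{claim}.

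These data arise from coefficients satisfying (H1). Take the state $(x,\zeta)\in H\times H'$ with $dx=Kx\,dW$, $d\zeta=k\,dW$ and zero initial value. Each $G_\ell$ is a smooth function of $\zeta(1)$ with bounded derivatives. Put
\[
h(x,\zeta)=-\tfrac12\sum_\ell\chi(|x|^2/r_\ell^2)\ip{G_\ell(\zeta)x}{x},
\]
where $\chi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$. For sufficiently small $r_\ell$, the $\ell$-th term has $C^2$ norm at most $C2^{-\ell}$. The negative Hessian of $h$ at the terminal state $(0,\zeta(1))$ is $P_T\oplus0$.
\end{example}

\end{document}
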